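# An Explicit Convergence Rate for Reversible Jump Learning of Neural Networks with Capped Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we quantify the geometric convergence of reversible jump Markov chain Monte Carlo (MCMC) for the hierarchical radial basis network of Andrieu, de Freitas and Doucet. We study a lazy form of the sampler and cap the regularisation parameters at a power of the sample size $N$. For fixed input and output dimensions, and under polynomial bounds on the inputs and basis functions, we bound the relaxation time by $\exp(C\Gamma\log^2N)$. Here $\Gamma$ is a log-determinant that does not involve the responses. For Gaussian or multiquadric bases on bounded inputs, this gives quasi-polynomial mixing for all nonzero responses. The bound covers starting distributions with a square-integrable density, and every starting point if births and deaths are the only moves of the centres. We also show that the bound cannot be made polynomial, and that without the cap some data sets need $\exp(\sqrt N/C)$ iterations.

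## 1 Introduction

Green (1995) introduced reversible jump MCMC to sample from models of varying dimension [1], and Holmes and Mallick (1998) used it to select the size of a radial basis function (RBF) network [2]. Andrieu, de Freitas and Doucet (2000) placed a hierarchical prior on such networks and stated a geometric convergence theorem [3,4]. It bounds the total variation error after $i$ iterations, from almost every initial point, by $C_0\rho^{\lfloor i/k_{\max}\rfloor}$. Neither $C_0$ nor $\rho$ is quantified. Qin (2024) later proved geometric ergodicity for a broad class of samplers with finitely many models [5]. His bounds require the within-model and between-model spectral gaps as inputs, and he describes sharp estimates for practical samplers as largely open.

Bounds in terms of the sample size are known in neighbouring settings. Yang, Wainwright and Jordan (2016) treat variable selection under conditions on the design and the signal [6]. McDonald and Barron (2024) and Tiwary, Jhajharia and Banerjee (2026) treat heavily over-parameterised networks of fixed size [7,8]. Wang (2024) and Chewi, Nitanda and Zhang (2024) use convexity in the empirical measure to control mean-field Langevin dynamics uniformly in the number of particles [9,10]. These results do not cover the RBF sampler, and we know of no previous sub-exponential bound on its mixing time.

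We add to this work in two ways. Firstly, we obtain an explicit rate when the regularisation parameters are capped at a power of $N$ and the inputs and basis functions obey polynomial bounds. For Gaussian bases on bounded inputs of fixed dimension $d$, the relaxation time is at most $\exp(C\log^{d+3}N)$. No true network, eigenvalue condition or signal strength is assumed. Secondly, we prove that a polynomial bound is false and that the cap cannot be dropped. For the uncapped model we obtain an approximation guarantee and, under mild conditions, uniform ergodicity.

The proof uses the fact that the data-fit part of the integrated log-likelihood is both concave and increasing in the neurons. Monotonicity lets us insert a small scaffold of neurons, after which every neuron has small leverage. Concavity then yields a drift condition around a product approximation. Tilting by a variational fixed point follows Koehler, Lee and Risteski (2022), who also show that concavity and low rank alone do not make sampling tractable [11]. The quantity $\Gamma$ is an analogue of the maximum information gain [12,13], and our log-determinant counting comes from that literature. We also use the standard perturbation, decomposition and conductance techniques of [14–17].

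## 2 Problem statement

We observe inputs $x_t\in\mathbb R^d$ and targets in $\mathbb R^c$ for $t=1,\dots,N$, where $N\ge d+2$. A network $\mu$ is an unordered list of $k\le K:=k_{\max}=N-d-1$ centres. The centres lie in a box $\Omega$, the bounding box of the inputs enlarged by a fixed factor. We write $\mu+z$ for the network with one more centre $z$.

The $l$-th output is modelled as

$$y_l=D(\mu)\alpha_l+e_l,\qquad e_l\sim\mathcal N(0,\sigma_l^2I_N),\qquad l=1,\dots,c .$$

The matrix $D=D(\mu)$ has $m=1+d+k$ columns. They are the constant vector, the $d$ input coordinates, and one column $(\phi(\|x_t-z\|))_{t\le N}$ for each centre $z$.

## 3 Bayesian model and aims

We take the prior of [3], with an optional cap $\Delta\in[1,\infty]$:

- $\Lambda\sim\mathcal Ga(1/2+\varepsilon_1,\varepsilon_2)$, and $k$ given $\Lambda$ is Poisson$(\Lambda)$ truncated to $\{0,\dots,K\}$.
- The centres are independent with the uniform law $\nu$ on $\Omega$.
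- $\sigma_l^2\sim\mathcal{IG}(v_0/2,\gamma_0/2)$, where Jeffreys' choice $v_0=\gamma_0=0$ is allowed.
- $\alpha_l\sim\mathcal N(0,\sigma_l^2\delta_l^2I_m)$.
- $\delta_l^2\sim\mathcal{IG}(\alpha_\delta,\beta_\delta)$, conditioned on $\delta_l^2\le\Delta$.

The model of [3] has $\Delta=\infty$ and $\alpha_\delta=2$. We write $p(k)$ for the marginal prior of $k$, $q$ for that of $\delta^2$, and $\pi_0$ for that of $(\mu,\delta^2)$.

### 3.1 Integration of the nuisance parameters

Let $n=N+v_0$. Integrating out $\alpha$, $\sigma^2$ and $\Lambda$ leaves the posterior $\pi=L\pi_0/Z$, where $Z=\int L\,d\pi_0$ and

$$L(\mu,\delta^2)=\prod_{l=1}^c(\det\Sigma_l)^{-1/2}R_l^{-n/2},\qquad \Sigma_l=I+\delta_l^2DD^\top,\qquad R_l=\gamma_0+y_l^\top\Sigma_l^{-1}y_l. \tag{1}$$

### 3.2 The sampler and computational aims

Fix $c_*\in(0,1/3]$. Put $b_k=c_*\min\{1,\Lambda/(k+1)\}$ for $k<K$, $b_K=0$, and $d_k=c_*\min\{1,k/\Lambda\}$. One iteration has four steps.

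1. Draw $\Lambda$ from its conditional law given $k$.
2. With probability $b_k$, propose a new centre drawn from $\nu$. With probability $d_k$, propose to delete a uniformly chosen centre. Accept either proposal with probability $\min\{1,L_{\rm new}/L_{\rm old}\}$. With probability at least $c_*$, do nothing. The remaining probability may be spent on *further moves* of $\mu$, such as splits, merges and updates, provided that the step preserves the posterior given $(\Lambda,\delta^2)$.
3. Draw $\sigma_l^2\sim\mathcal{IG}(n/2,R_l/2)$ and $\alpha_l\sim\mathcal N(M_lD^\top y_l,\sigma_l^2M_l)$, where $M_l=(D^\top D+\delta_l^{-2}I)^{-1}$.
4. Draw $\delta_l^2\sim\mathcal{IG}(\alpha_\delta+m/2,\beta_\delta+t_l)$ conditioned on $\delta_l^2\le\Delta$, where $t_l=\|\alpha_l\|^2/(2\sigma_l^2)$.

This is the scheme of [3,4], with an idle move and an exact draw of the scalar $\Lambda$. The acceptance ratio is the corrected one of Roodaki, Bect and Fleury [18]. Our aim is to bound the distance between $\pi$ and the law $p^{(i)}$ of $(\mu,\delta^2)$ after $i$ iterations.

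## 4 Quantitative convergence theorem

**Assumption A.** For a fixed $a>0$, we have $\Delta\le N^a$ and $\|x_t\|\le N^a$. Each function $z\mapsto\phi(\|x_t-z\|)$ is bounded in modulus by $N^a$ and is $N^a$-Lipschitz on $\Omega$. Also, $\gamma_0+\|y_l\|^2>0$ for each $l$.

The letter $C$ denotes positive constants that may change from line to line. In Theorem 1 they depend only on $a,d,c,c_*,v_0,\alpha_\delta,\beta_\delta,\varepsilon_1,\varepsilon_2$ and the enlargement factor of $\Omega$. Define

$$\Gamma=\max_{\mu:\,k\le K}\ \log\det\big(I+\Delta D(\mu)D(\mu)^\top\big).$$

**Theorem 1** *Under Assumption A, there is an integer $T\le\exp(C\Gamma\log^2N)$, independent of the responses, with the following properties.*

*(i) For any further moves, and any initial law with $M=\|dp^{(0)}/d\pi_0\|_{L^2(\pi_0)}<\infty$,*

$$\|p^{(i)}-\pi\|_{TV}\le M\,e^{CN\log N}\,e^{-i/T}.$$

*(ii) If there are no further moves, then for every initial point*

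$$\|p^{(i)}-\pi\|_{TV}\le 2^{-\lfloor i/T\rfloor}.$$

**Proof.** See Appendix A. ∎

A draw from the prior has $M=1$, and the empty network with $\delta^2\sim q$ has $M\le N^C$. From either start, error $\varepsilon$ is reached in $\exp(C\Gamma\log^2N)\log(2/\varepsilon)$ iterations. Total variation cannot increase under a Markov kernel. Hence the same bounds hold for the complete draw $(\Lambda,\mu,\sigma^2,\alpha,\delta^2)$ of the next iteration.

**Corollary 1** *Suppose also that the inputs lie in a fixed bounded set, the norm is Euclidean and $\phi$ is fixed. With constants that may depend on this set and on $\phi$:*

- *For a Gaussian or multiquadric basis, $T\le\exp(C\log^{d+3}N)$.*
- *For the cubic basis, $T\le\exp\big(C(\Delta N^2)^{d/(d+6)}\log^3N\big)$.*

**Proof.** Suppose that an $r$-dimensional subspace contains the first $d+1$ columns of $D$ and is within distance $\eta$ of every possible RBF column. Split the matrix along this subspace and its orthogonal complement. Fischer's determinant inequality and $\log\det A\le\operatorname{tr}(A-I)$ give

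$$\Gamma\le Cr\log N+K\Delta\eta^2 .$$

Gaussian and multiquadric bases are analytic. Taylor polynomials in $x$ of degree $C\log N$, on a fixed number of cubes, give $r\le C\log^dN$ and $K\Delta\eta^2\le1$. The cubic basis has Lipschitz second derivatives, so piecewise quadratics give $\eta^2\le CNr^{-6/d}$. In that case take $r$ of order $(\Delta N^2)^{d/(d+6)}$. ∎

The cap can also serve purely as a burn-in device for the original model.

**Corollary 2** *Let $\pi_\infty$ be the uncapped posterior, assumed proper, and let $\varepsilon_\Delta=\pi_\infty(\max_l\delta_l^2>\Delta)$. Run the capped sampler until Theorem 1 gives error $\varepsilon$, and then remove the cap. All later iterates are within $\varepsilon+\varepsilon_\Delta$ of $\pi_\infty$. If the responses are drawn from the uncapped model with $v_0,\gamma_0>0$, then $\mathbb E\,\varepsilon_\Delta\le C\Delta^{-\alpha_\delta}$.*

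**Proof.** The law $\pi$ is $\pi_\infty$ conditioned on an event of probability $1-\varepsilon_\Delta$, and the uncapped sampler preserves $\pi_\infty$. The expectation of a posterior probability is the corresponding prior probability. ∎

Without any cap, the bound of [3] holds with $C_0=1$ from every initial point, under the two conditions below. A related uniform ergodicity result, without the hyper-parameters, is reported in [19].

**Proposition 1** *Let $\Delta=\infty$ and $\gamma_0>0$, and suppose that $D(\emptyset)$ has full column rank. There is a data-dependent $\rho<1$ such that $\|p^{(i)}-\pi\|_{TV}\le\rho^{\lfloor i/k_{\max}\rfloor}$ for every initial point.*

**Proof.** Deleting a centre cannot increase $\det\Sigma_l$. A death is therefore accepted with probability at least $\prod_l(\gamma_0/(\gamma_0+\|y_l\|^2))^{n/2}$. So step 2 of iteration $K$ ends at the empty network with probability bounded below, uniformly in the start.

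At the empty network, $M_l\preceq(D^\top D)^{-1}$ and $\mathbb E\sigma_l^{-2}\le n/\gamma_0$. Hence $\mathbb Et_l$ is bounded uniformly in $\delta^2$. For $t_l$ in a bounded interval, the laws in step 4 dominate a common nonzero measure. This gives Doeblin's condition for $K$ iterations. ∎

## 5 Demonstration: slowly mixing data sets

The following examples mark the limits of Theorem 1. Take $d=c=1$, $x_t=(t-1)/(N-1)$, $\Omega=[0,1]$, $\phi(r)=e^{-r^2}$ and a fixed $\gamma_0>0$. Allow any further moves that change $k$ by at most one. Start from the empty network, with $\delta^2$ drawn from its prior conditioned on $\delta^2\le1$.

**Theorem 2** *In each case below, for all large $N$ there is a response vector with $\|y\|^2=N$ such that $\|p^{(i)}-\pi\|_{TV}\ge1/2$ throughout the stated range.*

*(a) $\Delta=N^a$ with fixed $a\ge52$, and $i\le\exp\big((\log N)^{3/2}/(C\log\log N)\big)$.*

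*(b) $\Delta=\infty$, and $i\le\exp(\sqrt N/C)$.*

**Proof.** See Appendix B. ∎

In case (a), the worst mixing time over responses thus lies between $\exp((\log N)^{3/2-o(1)})$ and $\exp(C\log^4N)$. Case (b) shows that no quasi-polynomial bound can hold for all responses in the uncapped model.

## 6 Conclusions

We gave an explicit convergence rate for a lazy reversible jump sampler for RBF networks with capped regularisation parameters. The rate is controlled by a log-determinant of the basis and is uniform in the responses. For Gaussian bases on bounded inputs of fixed dimension it is quasi-polynomial, and in general it cannot be polynomial. The exact power of $\log N$ remains open, and our constants are too large to prescribe practical run lengths. It also remains open whether the uncapped sampler mixes quickly from a cold start on typical data.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

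The constant column gives $\Gamma\ge\log N$, and Assumption A gives $\Gamma\le CN\log N$. We write $\Theta$ for any factor bounded by $\exp(C\Gamma\log^2N)$. Such factors absorb powers of $N$.

We prove part (i) for any probability law $\nu$ that dominates half the uniform law, used both as prior and as birth proposal. For such a law, a ball of radius $N^{-C_1}$ about any point of $\Omega$ has mass at least $N^{-C}$.

Put $\tau=1/(1+\varepsilon_2)$. Then

$$N^{-C}\tau^k\le p(k)\le N^C\tau^k,\qquad \mathbb E[b_k\mid k]\ge1/C\quad(k<K). \tag{2}$$

Indeed, without truncation $k$ is negative binomial, with probabilities within a factor $N^C$ of $\tau^k$. Truncation increases each Poisson probability, by a factor of at most 2 when $\Lambda\le K$. The event $\Lambda>K$ has probability at most $N^Ce^{-\varepsilon_2K}\le N^C\tau^k$. For the last claim, the truncation factor increases with $\Lambda$. So $\Lambda$ given $k$ stochastically dominates $\mathcal Ga(k+1/2+\varepsilon_1,1+\varepsilon_2)$, and the Paley–Zygmund inequality applies.

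Append the coordinate $\sqrt{\gamma_0}$ to each $y_l$ and a zero row to $D$. Determinants are unchanged, and now $R_l=y_l^\top\Sigma_l^{-1}y_l$. Let $v(z)$ be $\sqrt\Delta$ times the column with centre $z$, and set

$$A(\mu)=I+\Delta DD^\top,\qquad F(A)=-\frac n2\sum_l\log(y_l^\top A^{-1}y_l),\qquad F(\mu)=F(A(\mu)).$$

Since $1/(y^\top A^{-1}y)=\min\{u^\top Au:u^\top y=1\}$, the function $F$ is concave and increasing in the positive semidefinite order. Also $F(tA)=F(A)+(cn/2)\log t$. Thus, on matrices $I\preceq A\preceq N^CI$, it varies by at most $CN\log N$, and by at most $C$ under a perturbation of norm $1/N$.

With $u_l=A^{-1}y_l/(y_l^\top A^{-1}y_l)^{1/2}$ we have

$$u_l^\top Au_l=1,\qquad \nabla F(A)=\frac n2\sum_lu_lu_l^\top. \tag{3}$$

For $A=A(\mu)$ with $k\le K$,

$$\sum_{z\in\mu}v(z)^\top A^{-1}v(z)\le\operatorname{tr}(I-A^{-1})\le\log\det A\le\Gamma. \tag{4}$$

### A.2 Networks that contain a scaffold

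Call a network $S$ a *scaffold* if $v(z)^\top A(S)^{-1}v(z)\le1/9$ for all $z\in\Omega$. Fix a scaffold and an integer $J\ge\max\{3,K/2\}$ with $J+|S|\le K$.

Consider $J$ slots $w=(w_1,\dots,w_J)$, each holding a centre or the empty symbol $\circ$, with $v(\circ)=0$. Let $w^{j,z}$ be $w$ with slot $j$ replaced by $z$. For $\theta\in[1/J,1-1/J]$, define

$$A_w=A(S)+\sum_jv(w_j)v(w_j)^\top,\qquad \nu_\theta=\theta\tau\nu+(1-\theta)\delta_\circ,\qquad m_\theta(dw)=e^{F(A_w)}\nu_\theta^J(dw),$$

$$\mathcal D_\theta(f)=\sum_j\iint\min\{e^{F(A_w)},e^{F(A_{w^{j,z}})}\}\,\big(f(w^{j,z})-f(w)\big)^2\,\nu_\theta^J(dw)\,\nu_\theta(dz).$$

Here $\delta_\circ$ is the point mass at $\circ$. Let $Z_\theta$ be the total mass of $m_\theta$.

**Lemma 1** *We have $\inf_\omega\int(f-\omega)^2dm_\theta\le\Theta\,\mathcal D_\theta(f)$. Moreover, there is a concave function $\Phi$ with $\Phi(\theta)-C\Gamma\log N\le\log Z_\theta\le\Phi(\theta)$.*

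**Proof.** *Step 1: a product approximation.* Let $\Phi(\theta)$ be the maximum, over probability laws $\xi$ on $\Omega\cup\{\circ\}$, of

$$F\Big(A(S)+J\int vv^\top d\xi\Big)-J\int\log\frac{d\xi}{d\nu_\theta}\,d\xi .$$

The maximum is attained, by compactness and lower semicontinuity of relative entropy. Relative entropy is jointly convex and $\nu_\theta$ is affine in $\theta$, so $\Phi$ is concave.

Let $\xi$ be a maximiser, let $A^*$ be the corresponding argument of $F$, and let $u_l^*$ be its vectors (3). Set

$$g(z)=\frac n2\sum_l(v(z)^\top u_l^*)^2 .$$

Differentiation along segments shows that $\xi$ also maximises $\int g\,d\xi-\int\log(d\xi/d\nu_\theta)\,d\xi$. Hence $d\xi/d\nu_\theta=e^{g-\lambda}$, where $\lambda=\log\int e^gd\nu_\theta$.

The mass of $\nu_\theta$ lies in $[\tau,1]$, so the entropy term is nonnegative. By (3),

$$\log\tau\le\lambda\le\int g\,d\xi\le\frac{cn}{2J}\le C.$$

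Since $\|u_l^*\|\le1$, the function $g$ is $N^C$-Lipschitz on $\Omega$. Integrating near its maximum gives $\lambda\ge\max g-C\log N$. Therefore

$$0\le g\le G:=C\log N,\qquad d\xi/d\nu_\theta\le N^C, \tag{5}$$

where we take $G\ge1$.

Put $\Psi(w)=F(A^*)+\langle\nabla F(A^*),A_w-A^*\rangle-F(A_w)\ge0$. The inner product equals $\sum_jg(w_j)-J\int g\,d\xi$. Consequently

$$m_\theta=e^{\Phi(\theta)}e^{-\Psi}\,\xi^J. \tag{6}$$

*Step 2: a drift condition.* Let $\mathcal L$ generate the *free process*, which redraws each slot from $\xi$ at rate one. Fix $w$ and write $A=A_w$, with vectors $u_l$ as in (3). Define

$$h(z)=v(z)^\top A^{-1}v(z)\le\tfrac19,\qquad h_1=\sum_jh(w_j)\le\Gamma,\qquad h_2=J\int h\,d\xi,$$

$$X=\langle\nabla F(A)-\nabla F(A^*),A^*-A\rangle=\frac n2\sum_l\big(u_l^{*\top}Au_l^*+u_l^\top A^*u_l-2\big).$$

Concavity gives $\Psi(w)\le X$. The numbers $u_l^{*\top}Au_l$ and $u_l^\top A^*u_l^*$ are positive and reciprocal, so their sum is at least 2. Expanding the quadratic form therefore gives

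$$\frac n2\sum_l(u_l-u_l^*)^\top(A+A^*)(u_l-u_l^*)\le X. \tag{7}$$

Replacing $w_j$ by $z$ adds $E=v(z)v(z)^\top-v(w_j)v(w_j)^\top$ to $A$, and $A+E\succeq\frac89A$. We use $\log s\le s-1$ and the identity

$$(A+E)^{-1}=A^{-1}-A^{-1}EA^{-1}+A^{-1}E(A+E)^{-1}EA^{-1}.$$

They give

$$\Psi(w^{j,z})-\Psi(w)\le\langle\nabla F(A^*)-\nabla F(A),E\rangle+\frac n2\sum_lu_l^\top E(A+E)^{-1}Eu_l .$$

The last term is at most $r(z)+r(w_j)$, where

$$r(z)=\frac94h(z)\,\frac n2\sum_l(v(z)^\top u_l)^2\le\frac92Gh(z)+\frac n4\sum_l\big(v(z)^\top(u_l-u_l^*)\big)^2 .$$

Integrate over $z\sim\xi$ and sum over $j$. The matrices $E$ add up to $A^*-A$, so the linear terms contribute $-X$. Also $\sum_jv(w_j)v(w_j)^\top\preceq A$ and $J\int vv^\top d\xi\preceq A^*$. By (7),

$$\mathcal L\Psi\le-\tfrac12X+\tfrac92G(h_1+h_2). \tag{8}$$

The term $h_2$ may be large, and we cancel it with a determinant. We have

$$\log\det(A+E)-\log\det A\ge\log(1-h(w_j))+\log(1+h(z))\ge-\tfrac98h(w_j)+\tfrac9{10}h(z).$$

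Set $V(w)=\Psi(w)+5G(\Gamma-\log\det A_w)$, so that $\Psi\le V\le\Psi+5G\Gamma\le N^C$. The terms in $h_2$ cancel, and (8) yields

$$\mathcal LV\le-\tfrac12X+\tfrac{81}{8}Gh_1\le-\tfrac12V+\kappa,\qquad\kappa:=13G\Gamma. \tag{9}$$

Integrating (9) against $\xi^J$ gives $\int\Psi\,d\xi^J\le2\kappa$. With (6) and Jensen's inequality, this proves the bounds on $Z_\theta$.

*Step 3: from drift to a spectral gap.* Choose $t_0=C\log N$ such that $e^{-t_0/2}\max V\le\kappa$ and $Je^{-t_0}\le0.1$. Put $V_1=10\kappa(30+t_0)$ and $U=(V-V_1)_+$.

Consider the process that proposes free jumps and accepts them with the Metropolis probability for $e^{-U}\xi^J$. It is reversible. It rejects only jumps that increase $V$, so it also satisfies (9). From any start, therefore, $\mathbb EV\le3\kappa$ at time $t_0$, and $V\le30\kappa$ with probability at least $0.9$.

From such a point, couple it with the free process for a further time $t_0$. The two agree until the free process reaches $V>V_1$. By (9) and the maximal inequality for nonnegative supermartingales, this has probability at most $(30\kappa+\kappa t_0)/V_1=0.1$. The free process ends within $Je^{-t_0}\le0.1$ of $\xi^J$ in total variation.

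At time $2t_0$, the laws from any two starts are thus within $0.6$ of each other. By reversibility and the spectral theorem, the generator has spectral gap at least $\log(5/3)/(2t_0)$.

Finally, $|U-\Psi|\le V_1+5G\Gamma\le C\Gamma\log^2N$. Replacing $U$ by $\Psi$ on both sides of the Poincaré inequality therefore costs a factor $\Theta$. Equations (5) and (6) turn the result into the stated inequality. ∎

### A.3 Births and deaths at the cap

Let $\varpi_k(d\mu)=\tau^ke^{F(\mu)}\nu^k(d\mu)$ and $\varpi=\sum_{k\le K}\varpi_k$, and define

$$\mathcal E(f)=\sum_{k<K}\iint\big(f(\mu+z)-f(\mu)\big)^2\,\varpi_k(d\mu)\,\nu(dz).$$

**Lemma 2** *We have $\inf_\omega\int(f-\omega)^2d\varpi\le\Theta\,\mathcal E(f)$.*

**Proof.** Suppose first that $\Gamma\ge K/40$. Take $\omega=f(\emptyset)$ and write $f(\mu)-\omega$ as a sum of one-centre increments. Cauchy–Schwarz and the bound on the variation of $F$ give the constant $K^2e^{CN\log N}\le\Theta$. From now on, let $\Gamma<K/40$.

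*Step 1: inserting a scaffold.* Start with $S$ empty, and add a centre $z$ with $v(z)^\top A(S)^{-1}v(z)>1/9$ for as long as one exists. Each addition raises $\log\det A(S)$ by more than $\log(10/9)>1/10$. We obtain a scaffold of size $s\le10\Gamma<K/4$. Put $J=K-s-1\ge K/2$.

Let $S'$ be a random network obtained by redrawing each centre of $S$ from $\nu$, conditioned on a ball of radius $N^{-C_1}$ about that centre. For $C_1$ large enough, $|F(\mu+S')-F(\mu+S)|\le C$ for all $\mu$. The law of $S'$ is at most $N^{Cs}\nu^s$, and $N^{Cs}\tau^{-s}\le\Theta$.

Define $\tilde f(\mu)=\mathbb Ef(\mu+S')$ for $k\le J+1$, and $\tilde\varpi_k(d\mu)=\tau^ke^{F(\mu+S)}\nu^k(d\mu)$. Add the centres of $S'$ one at a time. Since $F$ is increasing, Cauchy–Schwarz gives

$$\sum_{k\le J}\int(f-\tilde f)^2d\varpi_k\le\Theta\,\mathcal E(f). \tag{10}$$

Since $J+s<K$, Jensen's inequality also gives

$$\tilde{\mathcal E}:=\sum_{k\le J}\iint\big(\tilde f(\mu+z)-\tilde f(\mu)\big)^2\tilde\varpi_k(d\mu)\,\nu(dz)\le\Theta\,\mathcal E(f). \tag{11}$$

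*Step 2: applying Lemma 1.* Identify $w$ with the network of its occupied slots. Then $m_\theta$ becomes

$$\sum_{k\le J}\binom Jk\theta^k(1-\theta)^{J-k}\,\tilde\varpi_k. \tag{12}$$

As networks, $w+z=w^{j,z}+w_j$, where adding $\circ$ does nothing. Passing through this common network gives $\mathcal D_\theta(\tilde f)\le4J\tilde{\mathcal E}$.

Let $\omega_\theta$ and $\operatorname{Var}_\theta$ be the mean and variance of $\tilde f$ under $m_\theta/Z_\theta$. By Lemma 1 and (11),

$$Z_\theta\operatorname{Var}_\theta\le\Theta\,\mathcal E(f). \tag{13}$$

*Step 3: matching the means.* Restrict $\theta$ to the multiples of $J^{-2}$ in $[1/J,1-1/J]$. At neighbouring grid points the measures $m_\theta$ have density ratio in $[1/e,e]$. Hence $(\omega_\theta-\omega_{\theta'})^2\le C\operatorname{Var}_\theta$ for neighbours $\theta,\theta'$.

Let $\theta_*$ maximise $\Phi$ on the grid, and put $\omega=\omega_{\theta_*}$. By concavity, $Z_\theta\le\Theta Z_{\theta'}$ for every $\theta'$ between $\theta$ and $\theta_*$. Summing along the grid and using (13) gives $Z_\theta(\omega_\theta-\omega)^2\le\Theta\,\mathcal E(f)$. Thus $\int(\tilde f-\omega)^2dm_\theta\le\Theta\,\mathcal E(f)$ at every grid point.

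For each $k\le J$, the grid point nearest $k/J$ makes the coefficient in (12) at least $1/(J+1)$. Since $\varpi_k\le\tilde\varpi_k$, equation (10) gives

$$I_k:=\int(f-\omega)^2d\varpi_k\le\Theta\,\mathcal E(f)\qquad(k\le J).$$

*Step 4: the largest networks.* Let $k>J$, so that $k>20\Gamma$, and write $A=A(\mu)$. By (4), fewer than $k/10$ centres have $h(z):=v(z)^\top A^{-1}v(z)>1/2$. By (3), fewer than $k/2$ have $\sum_l(v(z)^\top u_l)^2>2c/k$. For a centre $z$ in neither group, the Sherman–Morrison formula gives

$$F(\mu)-F(\mu-z)=\frac n2\sum_l\log\Big(1+\frac{(v(z)^\top u_l)^2}{1-h(z)}\Big)\le\frac{2cn}k\le C .$$

So $e^{F(\mu)}\le C\sum_{z\in\mu}e^{F(\mu-z)}$, and therefore $I_k\le Ck\,(I_{k-1}+\mathcal E(f))$. Iterating over the remaining $s+1$ levels costs $(CK)^{s+1}\le\Theta$. ∎

### A.4 The regularisation parameters

Let $H$ be the kernel of steps 3 and 4. It is a data augmentation kernel, so it is self-adjoint and positive semidefinite on $L^2(\pi)$. Put $\mathcal E_H(f)=\langle f,(I-H)f\rangle$.

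**Lemma 3** *We have $\mathbb E_\pi\operatorname{Var}(f\mid\mu)\le\Theta\,\mathcal E_H(f)$.*

**Proof.** For fixed $\mu$, the kernel $H$ is a product of positive semidefinite kernels, one per output. It suffices to bound the gap of one factor, and we drop the index $l$.

The posterior density of $\zeta=\log\delta^2$ on $(-\infty,\log\Delta]$ is

$$\varrho(\zeta)\propto\varrho_0(\zeta)(\det\Sigma)^{-1/2}R^{-n/2},\qquad \varrho_0(\zeta)=\exp(-\alpha_\delta\zeta-\beta_\delta e^{-\zeta}).$$

We have $\int_{-\infty}^\zeta\varrho_0\le N^C\varrho_0(\zeta)$. Indeed, $(\log\varrho_0)'\ge1$ below a fixed point, and $\varrho_0\ge N^{-C}$ from that point up to $\log\Delta$. The factor $R^{-n/2}$ is nondecreasing, and the determinant factor lies in $[e^{-\Gamma/2},1]$. Hence

$$\int_{-\infty}^\zeta\varrho\le\Theta\,\varrho(\zeta). \tag{14}$$

Next, $\operatorname{tr}M_l\le m\delta^2$, $\|M_lD^\top y\|^2\le\delta^2R$ and $\mathbb E\sigma^{-2}=n/R$. Thus

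$$\mathbb E[t\mid\zeta]\le\delta^2(m+n)/2\le ne^\zeta. \tag{15}$$

Up to normalisation, the density of $(\sigma^2,\alpha)$ depends on $\zeta$ only through $\exp(-e^{-\zeta}t)$. Its score is therefore $e^{-\zeta}(t-\mathbb Et)$. By (15),

$$\|H(\zeta,\cdot)-H(\zeta',\cdot)\|_{TV}\le n|\zeta-\zeta'|.$$

Take a set $E$ with $0<\varrho(E)\le1/2$. Define

$$E_1=\{\zeta\in E:H(\zeta,E^c)<\tfrac14\},\qquad E_2=\{\zeta\notin E:H(\zeta,E)<\tfrac14\},$$

and let $E_3$ be the rest of the domain. The sets $E_1$ and $E_2$ are at distance at least $1/(2n)$.

If either has mass below $\varrho(E)/2$, then $\varrho(E_3)\ge\varrho(E)/2$. Otherwise, let $\zeta_0$ be the smaller of their suprema. Then $(\zeta_0,\zeta_0+1/(2n))\subset E_3$, and (14) gives $\varrho(E_3)\ge\varrho(E)/\Theta$.

By reversibility, the stationary flow out of $E$ is at least $\varrho(E_3)/8$. The conductance is thus at least $1/\Theta$. For a reversible kernel the spectral gap is at least one eighth of the squared conductance [17], which completes the proof. ∎

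### A.5 Proof of part (i)

Define

$$\mathcal E_B(f)=\iint_{k<K}\min\Big\{1,\frac{L(\mu+z,\delta^2)}{L(\mu,\delta^2)}\Big\}\big(f(\mu+z,\delta^2)-f(\mu,\delta^2)\big)^2\,d\pi\,\nu(dz).$$

We always have $L\le e^{F(\mu)}$. On the window $W=[\Delta e^{-1/N},\Delta]^c$ we have $L\ge e^{F(\mu)-C\Gamma}$, and $q(W)\ge N^{-C}$.

Let $\bar f=\mathbb E_\pi[f\mid\mu]$. By (2) and Lemma 2, $\operatorname{Var}_\pi\bar f\le\Theta\,\mathcal E(\bar f)/Z$. Split $\bar f(\mu+z)-\bar f(\mu)$ into three differences by inserting $f(\mu+z,\delta^2)$ and $f(\mu,\delta^2)$. Average over $\delta^2\in W$ and use $F(\mu+z)\ge F(\mu)$. This gives

$$\mathcal E(\bar f)/Z\le\Theta\big(\mathcal E_B(f)+\mathbb E_\pi\operatorname{Var}(f\mid\mu)\big).$$

With Lemma 3 we conclude that

$$\operatorname{Var}_\pi f\le\Theta\big(\mathcal E_B(f)+\mathcal E_H(f)\big). \tag{16}$$

Let $B$ be the kernel of steps 1 and 2, with $\Lambda$ integrated out. One iteration is $P=BH$. Take $f$ of mean zero and put $f_1=Hf$. The spectrum of $H$ lies in $[0,1]$, so

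$$\|f\|^2-\|f_1\|^2\ge\mathcal E_H(f_1).$$

The kernel $B$ preserves $\pi$, so $\|f_1\|^2-\|Bf_1\|^2$ is the mean conditional variance of $f_1$ after one $B$-step. Comparing the idle move with a birth, and using (2), bounds this below by $\mathcal E_B(f_1)/C$. Adding the two bounds and applying (16),

$$\|f\|^2-\|Pf\|^2\ge\|f_1\|^2/\Theta\ge\|Pf\|^2/\Theta .$$

Hence $P$ has norm at most $e^{-1/\Theta}$ on functions of mean zero.

Finally, $\sup L/\inf L\le e^{CN\log N}$, so $\|dp^{(0)}/d\pi\|_{L^2(\pi)}\le Me^{CN\log N}$. Cauchy–Schwarz proves (i). ∎

### A.6 Proof of part (ii)

Run one iteration from an arbitrary point and condition on the resulting network $\mu_1$. Given $t_l$, the new $\delta_l^2$ has density proportional to $\delta_l^{-m}e^{-t_l/\delta_l^2}$ with respect to its prior.

The $L^2$ norm of this function is at most $e^{-t_l/\Delta}e^{CN\log N}$. Its integral is at least $e^{-t_l/\Delta}e^{-CN\log N}/(1+t_l)$, as one sees by restricting to $0\le\delta_l^{-2}-\Delta^{-1}\le1/(1+t_l)$. By (15), the law of the new $\delta^2$ therefore has a density with $L^2(q)$ norm at most $e^{CN\log N}$.

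For $\eta\le1/2$, let $\nu^\eta$ be the mixture of $\nu$, with weight $1-\eta$, and the empirical law of the centres of $\mu_1$, with weight $\eta$. If $\mu_1$ is empty, put $\nu^\eta=\nu$. Part (i) applies to the model and sampler built from $\nu^\eta$. In that model $\mu_1$ is an atom, and the present law has $M\le e^{CN\log N}\eta^{-K}$.

The two samplers use the same acceptance ratios. They can be coupled for $T$ iterations with failure probability at most $T\eta$. Their posteriors differ in total variation by at most $2K\eta\sup L/\inf L$.

Take $\eta=e^{-C_1N\log N}/T$, with $C_1$ large enough that these two errors total at most $1/8$. Then $\log M\le CN^2\log N+N\log T$. For $T=\lceil\exp(C_2\Gamma\log^2N)\rceil$ with $C_2$ large, the bound in (i) after $T-1$ iterations is also at most $1/8$.

So from every start, the law after $T$ iterations is within $1/4$ of $\pi$. The kernel $P^T$ thus contracts total variation by a factor $1/2$, which proves (ii). ∎

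## Appendix B: Proof of Theorem 2

We use the original $N$-dimensional vectors of (1). In case (a) let $p=\lceil5\log N/\log\log N\rceil$. In case (b) let $p=\lfloor\sqrt N/C_1\rfloor$, with $C_1$ large. Put $k_0=\lfloor p/12\rfloor$ and $L_0=(\gamma_0+N)^{-n/2}$.

*Step 1: conditioning.* Take $j$ centres separated by at least $\eta$, with $2\le j\le N/2$. The smallest singular value of their $N\times j$ matrix satisfies

$$s_{\min}^2\ge N\big(\eta/(Cj)\big)^{2j}. \tag{17}$$

To see this, let $s=\lfloor N/j\rfloor$ and form $s$ disjoint blocks of $j$ rows, with indices spaced by $s$. Up to row and column factors bounded above and below, each block is a Vandermonde matrix with nodes $\exp(2zs/(N-1))$. These nodes are bounded and are separated by at least $\eta/j$. Lagrange interpolation bounds the inverse of each block by $(Cj/\eta)^j$. Summing over the blocks gives (17).

In particular, the $p+1$ columns with centres $0,1/p,\dots,1$ are independent. Choose $y$ in their span, orthogonal to all polynomials of degree less than $p$ evaluated on the inputs, with $\|y\|^2=N$.

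*Step 2: small networks cannot fit $y$.* Let $f(x)$ be an affine function plus a combination of $k\le k_0$ basis functions, and suppose that $f$ is not affine. Then $\psi=e^{x^2}f''$ is annihilated by $\prod_{z\in\mu}(\partial-2z)^3$, an operator of order $r=3k\le p/4$. Scale $f$ so that $\max_{j<r}|\psi^{(j)}(0)|=1$.

Reduce $\lambda^s$ modulo $\prod_z(\lambda-2z)^3$ by Newton interpolation. The absolute coefficients of the remainder sum to at most $\sum_j\binom sj2^{s-j}3^j=5^s$. Hence $|\psi^{(s)}(0)|\le5^s$, and $|f''(\zeta)|\le e^{5|\zeta|+|\zeta|^2}$ for complex $\zeta$. Cauchy's estimate on $|\zeta|=\sqrt p$ shows that, on $[0,1]$, $f$ is within $C^pp^{-p/2}$ of its Taylor polynomial of degree $p-1$.

Some Taylor coefficient of $\psi$ of order less than $r$ has modulus at least $1/r!$. So some coefficient of the Taylor polynomial of $f$ has modulus at least $1/(e\,r!\,p^2)\ge C^{-p}p^{-p/4}$.

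Interpolation at $p$ equally spaced inputs, with spacing at least $1/(2p)$, bounds the coefficients of such a polynomial by $C^p$ times its largest value there. For large $p$, it follows that $\max_t|f(x_t)|\ge C^{-p}p^{-p/4}$.

Every vector in the column space of $D(\mu)$ is therefore within relative distance $\sqrt N\,C^pp^{-p/4}$ of the polynomials of degree less than $p$. This is at most $N^{-1/2}$ for large $N$. The squared distance from $y$ to the column space is then at least $N-1$, and so

$$L(\mu,\delta^2)\le CL_0(\det\Sigma)^{-1/2}\qquad(k\le k_0,\ \text{all }\delta^2). \tag{18}$$

*Step 3: larger networks can.* Let $Q=Np^{10p}$. In case (a), $Q=N^{51+o(1)}$, so $2Q\le\Delta$ in both cases. By (17), the coefficients of $y$ in its $p+1$ columns have squared norm at most $Q$.

Suppose that $k=p+1$, that the centres are within $Q^{-2}$ of $0,1/p,\dots,1$, and that $\delta^2\in[Q,2Q]$. Then

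$$y^\top\Sigma^{-1}y=\min_\alpha\big\{\|y-D\alpha\|^2+\|\alpha\|^2/\delta^2\big\}\le2,\qquad\det\Sigma\le Q^{Cp}.$$

This event has prior probability at least $Q^{-Cp}$. Therefore

$$\frac Z{L_0}\ge e^{-Cp^2\log N}\Big(\frac{\gamma_0+N}{\gamma_0+2}\Big)^{n/2}\longrightarrow\infty$$

when $C_1$ is large enough. By (18), $\pi(k\le k_0)\to0$.

*Step 4: the bottleneck.* The initial density with respect to $\pi$ is at most $N^CZ/L_0$. By invariance, the same bound holds at all times. By (2) and (18), the probability that $k=k_0$ at any given iteration is at most

$$\chi:=N^C\tau^{k_0}\,\mathbb E_{\pi_0}\big[(\det\Sigma)^{-1/2}\mid k=k_0\big].$$

The chain cannot pass level $k_0$ without visiting it. Hence $\|p^{(i)}-\pi\|_{TV}\ge1-i\chi-o(1)$. In case (b), $\chi\le N^C\tau^{k_0}\le e^{-\sqrt N/C}$, which proves the claim.

In case (a), put $j=\lfloor\sqrt{\log N}\rfloor$ and $\eta=\exp(-\sqrt{\log N}/10)$. We bound the expectation in $\chi$ on three events.

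- The event $\delta^2<N^{-1/4}$ has probability at most $\exp(-N^{1/4}/C)$.
- If $\delta^2\ge N^{-1/4}$ and some $j$ centres are $\eta$-separated, then (17) gives $(\det\Sigma)^{-1/2}\le(\delta^2s_{\min}^2)^{-j/2}\le N^{-j/4}$ for large $N$.
- If no $j$ centres are $\eta$-separated, then all centres lie within $\eta$ of fewer than $j$ of them. This has probability at most $jk_0^j(2j\eta)^{k_0-j}$.

Together these give $\chi\le\exp\big(-(\log N)^{3/2}/(C\log\log N)\big)$, which proves (a). ∎
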